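Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# A sharp worst-case threshold for batch compensation in decoupled training with a bounded kernel condition number

## Abstract

Batch compensation balances a decoupled training pipeline by letting slow modules skip the lowest-loss samples in the backward pass. Different modules then descend different objectives. This paper determines the largest fraction $d$ that can be skipped safely. The worst case is taken over smooth scalar-output networks, trained by plain gradient steps on the squared or logistic loss, whose tangent kernel eigenvalues stay in an interval $[\mu,\kappa\mu]$. For $K$ modules, the last of which skips nothing, the answer is the value $d^*(K,\kappa)$ of a semidefinite program. Below it, a fixed linear combination of the modules' objectives is a Lyapunov function, and training with a small enough learning rate reaches any target loss with high probability. Above it, there is a separable logistic regression problem on which the loss tends to infinity from an open set of initial weights, however small the learning rate. We prove that $d^*(2,\kappa)=4\kappa/(\kappa+1)^2$, and that $d^*(K,\kappa)\sim\pi^2/(\kappa\ln^2K)$ as $K\to\infty$, uniformly in $\kappa$.

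## 1 Introduction

Decoupled learning accelerates the training of a deep network by cutting it into modules that work on different batches at the same time [1, 2]. Such a pipeline runs at the speed of its slowest module. In their method of decoupled training with re-computation and weight prediction (DTRP), Peng et al. [3] address this by *batch compensation*: the slowest module omits from its backward stage the fraction $d$ of the batch with the lowest losses. With $d=0.2$ they report faster training and little change in accuracy. Their convergence theorems, however, assume a zero-mean gradient error, which selection by loss does not provide.

Related methods are understood in two situations. In the first, all layers skip the same samples, as in Selective-Backprop [4] and ordered SGD [5]. Kawaguchi and Lu [5] show that the latter is a stochastic subgradient method for a single modified objective, and prove its convergence. In the second, the gradient is kept unbiased. This is achieved by skipping independently of the loss [6], or by reweighting the retained samples [7, 8]. In [6, 7], earlier layers see fewer samples than later ones.

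Batch compensation belongs to neither situation, and similar rules have appeared recently. One variant of CAPSkip [9] gives the last layer the full gradient and the other layers a selected one, without a guarantee on the trajectory. Ref. [10] omits the gradients of early layers on low-loss batches. In one of its experiments this costs far more accuracy than periodic omission at the same rate. The general theory of biased SGD [11] supplies only a sufficient condition for rules of this kind.

This leads to the question studied here: how many easy samples can some modules skip, while others keep them, before training fails? We answer it for smooth scalar-output networks with the squared or logistic loss, in terms of a bound $\kappa$ on the condition number of the tangent kernel along the run. The contributions are as follows:

- We define a threshold $d^*(K,\kappa)$ and prove convergence below it for small learning rates. The result allows any batch size, and includes the delays, re-computation and weight prediction of DTRP.
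- We show that the threshold is exact in the worst case. At every rational drop factor above it, DTRP diverges on some linear model from an open set of initial weights.
- We find the threshold in closed form for two drop levels, which is the scheme of [3]. For $K$ levels we find its asymptotics with the sharp constant. The dependence on $K$ is the squared logarithm of the Rademacher–Menshov theorem.

Section 2 fixes the notation. Section 3 describes the scheme and defines the threshold. Section 4 states three theorems, Section 5 illustrates them, and Section 6 concludes. The proofs are in the Supporting information.

## 2 Background

Consider $n$ samples and a network split into $K\ge2$ modules with weights $w=(w_1,\dots,w_K)$. Its output on sample $i$ is $f_i(w)\in\mathbb R$. The loss is $\ell_i=\frac12(f_i-y_i)^2$, or $\ell_i=\ln(1+e^{-y_if_i})$ with $y_i=\pm1$. Write

$$R=\frac1n\sum_i\ell_i,\qquad g_i=\frac{\partial\ell_i}{\partial f_i}.$$

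For these losses $|g_i|$ equals $\sqrt{2\ell_i}$ and $1-e^{-\ell_i}$, respectively, so it increases with $\ell_i$.

Let $J_k=\partial f/\partial w_k$. The kernel of module $k$ is the $n\times n$ matrix $\Theta_k=J_kJ_k^\top$, and the tangent kernel [12] is $\Theta=\sum_k\Theta_k$.

In DTRP, each batch first passes forward through stale weights, corrected by a predictor. When its gradient returns to a module, the module re-computes its activations from the stored input with its current weights, and then backpropagates. We count time in batches, so $w^t$ consists of each module's weights after $t$ updates.

The vectors $e_j$ form the standard basis of $\mathbb R^K$. We put $\mathbf 1_k=e_1+\dots+e_k$ and $\mathbf 1=\mathbf 1_K$.

## 3 Batch compensation across modules

This section describes the update and its mean dynamics, defines the threshold, and compares it with the usual condition for biased gradients.

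### 3.1 The update

• **Selection:** The $B$ samples of a batch are sorted by their losses in the first forward pass, and module $k$ keeps the $B_k$ largest. A gradient reaches module $k$ only through module $k+1$, so the kept sets are nested. We take

$$1\le B_1\le\dots\le B_K=B,\qquad d=1-B_1/B,$$

and call $d$ the *drop factor*. The positions ranked $B_{j-1}+1,\dots,B_j$ form *band* $j$, where $B_0=0$. Module $k$ thus keeps bands $1,\dots,k$.

• **Backward stage:** If $\hat\nabla_k\ell_i$ denotes the per-sample gradient computed by the pipeline, then

$$w_k^{t+1}=w_k^t-\frac{\eta_t}{B}\sum_{i\text{ kept by module }k}\hat\nabla_k\ell_i.\tag{1}$$

Consecutive modules with equal $B_k$ can be counted as one. If only one module, other than the last, is compensated as in [3], the modules before it lose the same samples. This is the case $K=2$.

### 3.2 The mean dynamics

A *rule* assigns the positions of each possible batch to bands of the prescribed sizes, possibly at random. Its matrix $\pi$ is

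$$\pi_{ij}=\frac nB\,\mathbb E[\text{number of copies of sample }i\text{ in band }j].$$

Under uniform sampling, each row of $\pi$ sums to 1. These matrices form a convex polytope $\mathcal P$. Define

$$F_k(w)=\max_{\pi\in\mathcal P}\frac1n\sum_i\sum_{j\le k}\pi_{ij}\ell_i(w),\qquad R_j=F_j-F_{j-1},\qquad F_0=0.\tag{2}$$

Sorting by loss attains all $K$ maxima at once. Let $\Pi(w)$ be the set of matrices that do so. Then $R_j\ge0$ is the contribution of band $j$ to the loss, and $\sum_jR_j=R$. The *mean flow* of (1) is

$$\dot w_k=-\frac1n\sum_i\sum_{j\le k}\pi_{ij}\,g_i\nabla_{w_k}f_i,\qquad\pi\in\Pi(w).\tag{3}$$

A solution is a locally Lipschitz path $w(s)$ that satisfies (3) for almost every $s$. Module $k$ descends its own objective $F_k$, which is an ordered loss in the sense of [5]. The flow is therefore the gradient dynamics of a game with $K$ players.

### 3.3 The threshold

Fix $\kappa\ge1$. Let $\mathcal A(d)$ consist of the probability vectors $\tau\in\mathbb R^K$ together with positive semidefinite $K\times K$ matrices $A_1,\dots,A_K$ such that

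$$\tau_1\ge1-d,\qquad\operatorname{diag}\tau\preceq\sum_kA_k\preceq\kappa\operatorname{diag}\tau.$$

To each such point attach the vector $v=\sum_kA_k\mathbf 1_k$, and let $\mathcal C(d)$ be the set of these vectors. Both sets are compact and convex, and both grow with $d$. Define

$$d^*(K,\kappa)=\min\{d\in[0,1]:0\in\mathcal C(d)\}.\tag{4}$$

This is a semidefinite program whose size depends only on $K$. It is feasible, because the point

$$p^\circ:\quad\tau=e_2,\quad A_1=e_2e_2^\top,\quad A_2=\dots=A_K=0$$

has $v=0$. Lemma 1 will show that $\mathcal C(d)$ contains every normalized rate at which $(R_1,\dots,R_K)$ can decrease.

### 3.4 Comparison with biased SGD

The usual sufficient condition is that the bias be smaller in norm than $\nabla R$ [11]. Suppose that $\mu I\preceq\Theta\preceq\kappa\mu I$. Each of the first $K-1$ modules then has squared bias at most $\kappa\mu d\|g\|^2/n^2$, while $\|\nabla R\|^2\ge\mu\|g\|^2/n^2$. This gives the condition $d<1/((K-1)\kappa)$. The results below replace $K-1$ by a factor asymptotic to $(\ln K)^2/\pi^2$, and show that no further improvement is possible.

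## 4 Convergence analysis

**Assumption 1:** Each layer is continuously differentiable in its input and weights, and samples are processed independently. The output is scalar, and the loss is squared or logistic.

**Assumption 2:** There are $\mu>0$ and a set $\mathcal W$ of weights on which $\mu I\preceq\Theta(w)\preceq\kappa\mu I$.

Bounds of this kind are standard in the analysis of wide networks [13]. Nothing is assumed about how $\Theta$ is divided among the modules.

**Assumption 3:** The batches are independent and identically distributed, and a uniformly chosen position of a batch holds a uniformly distributed sample. The learning rates are deterministic and nonincreasing. There are constants $t_0,C$ such that, in each pass of batch $t$, each layer uses its weights from one of $w^{t-t_0},\dots,w^t$, plus an offset of norm at most $C\eta_{t-t_0}$. These weights are determined by the earlier batches. Negative indices are read as 0.

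The schedule and predictor of DTRP meet this assumption with $t_0=2K$, counting modules before any merging. The predicted offset is a bounded multiple of the learning rate times an Adam ratio. That ratio is bounded, by Cauchy–Schwarz, because its parameters satisfy $\beta_1^2<\beta_2$.

**Theorem 1:** Let Assumptions 1–3 hold and let $d<d^*(K,\kappa)$. There are $\omega\in\mathbb R^K$ and $c>0$, depending only on $K,\kappa,d$, such that $V=\sum_j\omega_jR_j$ satisfies

$$cR\le V\le R,\qquad\dot V\le-\frac{c\mu}{n^2}\|g\|^2\tag{5}$$

almost everywhere along every solution of (3) in $\mathcal W$. For the squared loss, it follows that $R(w(s))\le c^{-1}e^{-2c\mu s/n}R(w(0))$.

If $\mathcal W$ is compact, the iterates (1) have the following properties.

(a) For each $\varepsilon>0$ there is a $T$, depending only on $\varepsilon,R(w^0),c,\mu,n$, such that with a constant learning rate $\eta$,

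$$\lim_{\eta\to0}\ \mathbb P\big(w^0,\dots,w^{\lfloor T/\eta\rfloor}\in\mathcal W\ \text{ and }\ R(w^{\lfloor T/\eta\rfloor})>\varepsilon\big)=0.$$

(b) For the squared loss, if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $R(w^t)\to0$ almost surely on the event that all iterates lie in $\mathcal W$.

The converse already holds for linear models $f=\sum_kJ_kw_k$. Such a model is a pipeline in which each module adds its own term to a running sum.

**Theorem 2:** Let $d$ be rational with $d^*(K,\kappa)<d<1$. For each of the following statements there are a linear model with $I\preceq\Theta\preceq\kappa I$, and fractions $B_k/B$ with drop factor $d$, for which it holds.

(a) With the logistic loss, full batches and any pipeline satisfying Assumption 3, there is a nonempty open set of initial weights from which all margins $y_if_i(w^t)$ tend to $-\infty$ linearly in $t$, for every constant $\eta\in(0,1]$. The same holds with probability at least $1-\delta$ for batches drawn uniformly with replacement. Here $B$ is any sufficiently large size that makes the $B_k$ integers, $\delta>0$ is arbitrary, and the open set depends on $\delta$.

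(b) With the squared loss, the full-batch flow (3) has solutions that start arbitrarily close to a global minimizer and whose loss grows exponentially.

The data in (a) are linearly separable, since $\Theta$ is invertible. The last theorem locates the threshold.

**Theorem 3:** Let $K\ge2$, $\kappa\ge1$, $m=K-1$, and $\sigma_m=\frac1m\sum_{j=1}^m\csc\frac{(2j-1)\pi}{2m}$. Then

$$d^*(2,\kappa)=\frac{4\kappa}{(\kappa+1)^2},\tag{6}$$

$$\frac4{3+\kappa\sigma_m^2}\le d^*(K,\kappa)\le d^*(2,\kappa),\tag{7}$$

$$\left|\frac1{\sqrt{\kappa\,d^*(K,\kappa)}}-\frac{\ln m}\pi\right|\le\frac65.\tag{8}$$

In particular, $d^*(K,\kappa)\sim\pi^2/(\kappa\ln^2K)$ as $K\to\infty$, uniformly in $\kappa$.

The logarithm has a classical origin. Order the per-sample gradients by loss. Each weight then receives a partial sum of one series, stopped at a point that depends on its module. Such sums are the subject of the Rademacher–Menshov theorem [14] and of triangular truncation [15].

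The proofs borrow several ideas. The constant $\sigma_m$ and the factorization behind it come from Mathias [16], and the use of the Hilbert matrix for sharpness follows [14, 15]. One half of (6) is Wielandt's inequality [17]. The passage from the flow to the iterates is the differential inclusion method [18]. For $\kappa=1$, program (4) is related to the program for quantum state exclusion [19].

## 5 Examples and results

The examples and values in this section are analytical. No training experiments were run.

### 5.1 Divergence with five samples

Take two modules with one weight each, the logistic loss, full batches and $d=0.2$. Four samples have features $(1,-3)$, the fifth has features $(-17,16)$, and all labels are $+1$. The weights $(-1,-1)$ classify every sample correctly.

At $w=(r,r)$ with $r$ large, the margins are $-2r$ and $-r$, so module 1 drops the fifth sample. Up to exponentially small terms, the update is

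$$\tfrac\eta5\,\big(4\cdot1,\ 4\cdot(-3)+16\big)=\tfrac{4\eta}5(1,1).$$

Both margins fall and the gap between them grows, so this continues forever. The kernel in this example is singular. Theorem 2 produces the same behavior with a prescribed bound on the condition number.

### 5.2 The drop factor 0.2

Table 1 evaluates (6) and (7) at the drop factor used in [3]. For every $K$, divergent models exist once $\kappa>9+4\sqrt5$.

**Table 1. Condition numbers for which Theorem 1 applies at $d=0.2$.**

| Drop levels $K$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Sufficient condition | $\kappa<9+4\sqrt5\approx17.94$ (sharp) | $\kappa<8.5$ | $\kappa<6.12$ | $\kappa<3.5$ |

### 5.3 Number of drop levels

Two further points follow from the theorems.

1) With $\kappa=1$, every $d<1$ is safe for two levels, but no fixed $d>0$ is safe for all $K$. When $d$ is small, failure requires a number of levels exponential in $1/\sqrt d$.

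2) Dropping more samples can restore convergence. Take a rational $d$ with $d^*(K,\kappa)<d<d^*(2,\kappa)$, and the model of Theorem 2(a). If modules $2,\dots,K-1$ drop as many samples as module 1, the scheme has two levels and Theorem 1(a) applies. Confinement to a compact set is automatic here, because the kernel is constant and the updates are $O(\eta)$.

## 6 Conclusion

For smooth networks with a bounded kernel condition number, batch compensation has an exact worst-case threshold. Below it the modules share a Lyapunov function, and above it even a linear model can diverge. The threshold is $4\kappa/(\kappa+1)^2$ for two drop levels, and asymptotically $\pi^2/(\kappa\ln^2K)$ for $K$ levels.

These results do not say that a given network diverges from its usual initialization, so they are consistent with the experiments of [3]. Momentum, weight decay, batch normalization and nonsmooth activations are not covered. For $K\ge3$ the threshold is given exactly by (4), but we have no closed form.

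## Supporting information

### S1 Proof of Theorem 1

**Lemma 1:** Along a solution of (3) in $\mathcal W$, for almost every time there is $v\in\mathcal C(d)$ with

$$(\dot R_1,\dots,\dot R_K)=-\frac{\mu\|g\|^2}{n^2}\,v.$$

*Proof.* Fix a time at which $w$ and all $F_k(w)$ are differentiable and (3) holds with a matrix $\pi$. Keep this $\pi$ fixed. The function $F_k-\frac1n\sum_i\sum_{j\le k}\pi_{ij}\ell_i$ is nonnegative along the path and vanishes at that time, so its derivative vanishes there. Hence

$$\dot R_j=\frac1n\sum_i\pi_{ij}g_i\dot f_i.$$

If $g=0$ there is nothing more to prove. Otherwise define

$$G_{ij}=\frac{\pi_{ij}g_i}{\|g\|},\qquad\tau_j=\sum_i\frac{\pi_{ij}g_i^2}{\|g\|^2}.$$

Then $\tau$ is a probability vector. Since $\pi$ attains $F_1$, a rule with matrix $\pi$ almost surely places the $B_1$ largest losses of the batch in band 1. These samples carry at least the fraction $B_1/B$ of the batch's sum of $g_i^2$. Taking expectations gives $\tau_1\ge1-d$.

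Put $E=\operatorname{diag}\tau-G^\top G$. Jensen's inequality gives $(\sum_j\pi_{ij}z_j)^2\le\sum_j\pi_{ij}z_j^2$ for every $z$, so $E\succeq0$. Also $G\mathbf 1=g/\|g\|$, so $G^\top G\mathbf 1=\tau$ and $E\mathbf 1=0$. Set

$$A_k=\mu^{-1}G^\top\Theta_kG\quad(k<K),\qquad A_K=\mu^{-1}G^\top\Theta_KG+E.$$

By Assumption 2,

$$\operatorname{diag}\tau=G^\top G+E\preceq\sum_kA_k\preceq\kappa G^\top G+E\preceq\kappa\operatorname{diag}\tau.$$

This is a point of $\mathcal A(d)$, and its vector is $v=\mu^{-1}G^\top\sum_k\Theta_kG\mathbf 1_k$. Finally, (3) gives $\dot f=-\frac{\|g\|}n\sum_k\Theta_kG\mathbf 1_k$, and $(\dot R_j)_j=\frac{\|g\|}nG^\top\dot f$. ∎

• **The flow:** Since $d<d^*$, the compact convex set $\mathcal C(d)$ does not contain 0. There are therefore $\omega$ with $\|\omega\|_\infty=1$ and $c>0$ such that $\omega\cdot v\ge c$ on $\mathcal C(d)$. Lemma 1 now gives the bound on $\dot V$, and $V\le R$ is immediate.

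Every probability vector $\tau$ with $\tau_1\ge1-d$ belongs to $\mathcal C(d)$: take $A_K=\operatorname{diag}\tau$ and the other matrices zero. When $R>0$, this applies to $\tau_j=R_j/R$, since band 1 holds the largest losses. Thus $V\ge cR$, which proves (5).

For the squared loss, $\|g\|^2=2nR\ge2nV$, which gives the exponential rate. For the logistic loss, $\|g\|\ge\max_i|g_i|\ge1-e^{-R}\ge1-e^{-V}$. In both cases there is a time $T(\varepsilon,R_0)$ at which every solution in $\mathcal W$ with initial loss at most $R_0$ has $R<\varepsilon$.

• **The iterates:** Stop the process when it first leaves $\mathcal W$. Until then, all weights used by the pipeline lie in a fixed compact set. The increments are therefore $O(\eta_t)$, and the weights used for batch $t$ are within $O(\eta_{t-t_0})$ of $w^t$. By uniform continuity, the computed losses and per-sample gradients differ from the exact ones at $w^t$ by $o(1)$, uniformly as $\eta_{t-t_0}\to0$.

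Let $\Phi(w,\pi)$ be the right side of (3), and define

$$\Gamma(w,\pi)=\sum_k\Big(F_k(w)-\frac1n\sum_i\sum_{j\le k}\pi_{ij}\ell_i(w)\Big)\ge0.$$

Both are continuous in $w$ and affine in $\pi$. Moreover, $\Gamma(w,\pi)=0$ exactly when $\pi\in\Pi(w)$. Given the earlier batches, sorting by the computed losses is a rule, with some matrix $\pi^t\in\mathcal P$. Consequently,

$$w^{t+1}=w^t+\eta_t\big(\Phi(w^t,\pi^t)+\xi_t+o(1)\big),\qquad\Gamma(w^t,\pi^t)=o(1),\tag{9}$$

where the $\xi_t$ are bounded martingale differences.

Consider a sequence of finite trajectory segments in $\mathcal W$ along which $\max\eta_{t-t_0}\to0$, $\sum\eta_t\to T$, and the partial sums of $\eta_t\xi_t$ tend to zero uniformly. Give step $t$ the duration $\eta_t$. Interpolate $w^t$ linearly and $\pi^t$ by a step function. Along a subsequence, the weights converge uniformly by Arzelà–Ascoli, and the matrices converge weak-* to a function with values in $\mathcal P$. Both relations in (9) pass to the limit after integration. The limit is thus a solution of (3) in $\mathcal W$ on $[0,T]$.

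For (a), take $T=T(\varepsilon,R(w^0))$. By Doob's inequality, the partial sums of $\eta\xi_t$ up to step $T/\eta$ stay below $\eta^{1/4}$ in norm with probability tending to 1. If (a) failed, we could choose segments as above that start at $w^0$ and end with $R>\varepsilon$. Their limit would contradict the choice of $T$.

For (b), the series $\sum\eta_t\xi_t$ converges almost surely. Suppose that a trajectory on which it converges stays in $\mathcal W$ and has $R(w^t)>\varepsilon$ infinitely often. Take segments ending at those times, with durations tending to $T(\varepsilon,\max_{\mathcal W}R)$. They give the same contradiction. ∎

### S2 Proof of Theorem 2

**Lemma 2:** Let $d^*<d<1$ and $\gamma\in\mathbb R^K$. There are $\varepsilon>0$ and a point of $\mathcal A(d)$ with $\tau_1=1-d$, all $\tau_j>0$, and $v_j=-\varepsilon\gamma_j\tau_j$ for every $j$.

*Proof.* Let $\mathcal A_=$ be the part of $\mathcal A(d)$ where $\tau_1=1-d$. We first show that 0 is interior to the convex set $v(\mathcal A_=)$. If not, there is $\omega\ne0$ with $\omega\cdot v\ge0$ on $\mathcal A_=$.

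There are points with $v=0$ at $\tau_1=1-d^*$ and at $\tau_1=0$, and $1-d$ lies strictly between these values. Any point of $\mathcal A(1)$ can therefore be mixed, with positive weight, with these two to give a point of $\mathcal A_=$. Hence $\omega\cdot v\ge0$ on $\mathcal A(1)$. By scaling, this remains true without the normalization $\sum\tau_j=1$. We deduce that $\omega=0$. Let $Q=I-e_1e_1^\top$, so that $Q\mathbf 1_1=0$.

*Case $\kappa>1$.* Take any $k$ and any $a$ with $a_1\neq0$. Set $A_k=aa^\top$ and the other matrices to zero, and then add $rQ$ to $A_1$. As $r\to\infty$, the sum $aa^\top+rQ$, rescaled to have unit diagonal, tends to $I$. It is therefore admissible for large $r$, with $\tau$ proportional to its diagonal. Thus $(\omega\cdot a)(\mathbf 1_k\cdot a)\ge0$, and by continuity this holds for all $a$. So $\omega$ is a multiple of $\mathbf 1_k$. Taking $k=1$ and $k=K$ gives $\omega=0$.

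*Case $\kappa=1$.* Here $K\ge3$, because $d^*(2,1)=1$ by (6), which is proved independently in S3. For $k\ge2$ and $a_1=0$, take $A_k=aa^\top$ and $A_1=\|a\|^2Q-aa^\top$. Again $(\omega\cdot a)(\mathbf 1_k\cdot a)\ge0$. So $Q\omega$ is a multiple of both $Q\mathbf 1_2$ and $Q\mathbf 1_K$, and $Q\omega=0$.

It remains to see that $v_1$ takes both signs. The choice $A_K=I$ gives $v_1=1$. The choice $A_K=aa^\top$ and $A_1=bb^\top$, with $a=e_1-2e_2$ and $b=\frac12e_1+4e_2$, has a diagonal sum and gives $v_1=-\frac34$. Thus $\omega=0$.

So 0 is interior to $v(\mathcal A_=)$. Fix $p\in\mathcal A_=$ with all $\tau_j>0$, and put $\mathcal A'=(1-\alpha)\mathcal A_=+\alpha p$. For small $\alpha>0$, the set $v(\mathcal A')$ still contains a ball of some radius $\rho$ about 0. Choose $\varepsilon>0$ with $\varepsilon\|\gamma\|_\infty<\rho$. On the compact convex set $\{v+\varepsilon(\gamma_j\tau_j)_j\}$ obtained from $\mathcal A'$, every nonzero linear functional takes a negative value. That set therefore contains 0. ∎

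• **The model:** Given a point from Lemma 2, put $D=\operatorname{diag}(\sqrt{\tau_j})$ and $S_k=D^{-1}A_kD^{-1}$. Then $I\preceq\sum S_k\preceq\kappa I$. Divide the samples into groups of sizes $n_1,\dots,n_K$, to be chosen below. Let $U$ be the $n\times K$ matrix whose columns are the normalized indicators of the groups. Define

$$\Theta_k=US_kU^\top\ \ (k<K),\qquad\Theta_K=US_KU^\top+I-UU^\top,\qquad f(w)=\sum_k\Theta_k^{1/2}w_k.$$

Then $I\preceq\Theta\preceq\kappa I$, and $f$ maps onto $\mathbb R^n$. Let $B_k/B=(n_1+\dots+n_k)/n$.

• **Part (a), full batches:** Use Lemma 2 with $\gamma_1>\dots>\gamma_K>0$. The vector $\nu=D^{-1}\sum_kS_kD\mathbf 1_k$ equals $-\varepsilon\gamma$, so

$$\nu_1<\dots<\nu_K<0.\tag{10}$$

Keeping the $S_k$ fixed, move $\tau_2,\dots,\tau_K$ to nearby positive rationals with the same sum, and update $D$ and $\nu$. By continuity (10) persists. Choose $n$ so that the $n_j=n\tau_j$ are integers, and give every sample the label $+1$. The indicator of groups $1,\dots,k$ is $\chi_k=\sqrt n\,UD\mathbf 1_k$. The vector $\sum_k\Theta_k\chi_k=\sqrt n\,UD\nu$ has the value $\nu_j$ on group $j$.

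Call the following quantities *gaps*: each $-f_i$, and each $f_{i'}-f_i$ with $i$ in an earlier group than $i'$. Let $\Omega_L$ be the nonempty open set of weights at which all gaps exceed $L$.

Since $|g_i|\le1$, the updates are $O(\eta)$, and the outputs of the first forward pass are within $O(\eta)$ of $f(w^t)$. If $L$ is large and $w^t\in\Omega_L$, the computed losses therefore rank the groups in the order $1,\dots,K$. Every computed $g_i$ is $-1+O(e^{-L})$. For $i$ in group $j$,

$$f_i(w^{t+1})-f_i(w^t)=\frac\eta n\big(\nu_j+O(e^{-L})\big),\tag{11}$$

uniformly in $\eta\le1$. By (10), every gap increases by at least a fixed positive multiple of $\eta$. So $\Omega_L$ is invariant, and all margins tend to $-\infty$ linearly.

• **Part (a), random batches:** Let $N_j$ be the number of draws from groups $1,\dots,j$. In $\Omega_L$, module $k$ keeps $\min(N_j,B_k)-\min(N_{j-1},B_k)$ draws from group $j$. Since $\mathbb E|N_j-B_j|\le\sqrt B$, the mean of this count is within $2\sqrt B$ of $B\tau_j$ if $j\le k$, and of 0 otherwise.

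For $k<K$, the kernel $\Theta_k$ acts only through sums over groups, and module $K$ keeps every draw. Hence (11) holds in conditional mean, with an additional error $O(B^{-1/2})$ inside the parentheses. For large $B$ and $L$, there are thus $a,b>0$ such that, in $\Omega_L$, the increments of each gap $X$ have conditional mean at least $a\eta$ and absolute value at most $b\eta$.

By Hoeffding's lemma and $\eta\le1$, the process $\exp(-2aX/b^2)$ is a supermartingale until the exit from $\Omega_L$. Starting in $\Omega_{L'}$, the probability of ever leaving $\Omega_L$ is at most $n^2e^{-2a(L'-L)/b^2}$. This is below $\delta$ for large $L'$. If there is no exit, the strong law for bounded martingale differences gives linear growth of all gaps.

• **Part (b):** Use Lemma 2 with $\gamma=\mathbf 1$ at some $d'\in(d^*,d)$. Choose group sizes with $n_1/n=1-d$ and with $\tau_j/n_j$ strictly decreasing. This is possible by taking $n_j/n$, for $j\ge2$, to be suitable small rational perturbations of $\tau_jd/d'$.

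Let all labels be 0, and put $r=UD\mathbf 1$. Its value on group $j$ is $\sqrt{\tau_j/n_j}$. At any positive multiple of $r$, the bands therefore coincide with the groups. The part of $r$ kept by module $k$ is $UD\mathbf 1_k$, and

$$\sum_k\Theta_kUD\mathbf 1_k=UD^{-1}v=-\varepsilon r.$$

So (3) has a solution with $f(w(s))=\alpha e^{\varepsilon s/n}r$ for each $\alpha>0$. Its initial weights can be taken to tend to the minimizer $w=0$ as $\alpha\to0$. ∎

### S3 Proof of Theorem 3

Throughout, $A=\sum_kA_k$ and $D=\operatorname{diag}(\sqrt{\tau_j})$. Upper bounds on $d^*$ will come from matrices $S_k\succeq0$ such that

$$S_kD\mathbf 1_k=0\ \text{ for all }k,\qquad I\preceq\sum_kS_k\preceq\kappa I.\tag{12}$$

Given these, $A_k=DS_kD$ has $v=0$, so $d^*\le1-\tau_1$.

• **Proof of (6):** Let $K=2$, $v=0$ and $\tau_1>0$. From $A_1e_1=-A_2\mathbf 1$ we obtain

$$\mathbf 1^\top Ae_1=-\mathbf 1^\top A_2\mathbf 1-e_1^\top A_1e_1\le0.$$

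The vectors $z_\pm=\mathbf 1\pm e_1/\sqrt{\tau_1}$ satisfy $\|Dz_\pm\|^2=2\pm2\sqrt{\tau_1}$. Hence

$$0\ge z_+^\top Az_+-z_-^\top Az_-\ge(2+2\sqrt{\tau_1})-\kappa(2-2\sqrt{\tau_1}).$$

Thus $\sqrt{\tau_1}\le\rho:=(\kappa-1)/(\kappa+1)$, and $d^*\ge1-\rho^2=4\kappa/(\kappa+1)^2$.

For $\kappa=1$, the point $p^\circ$ gives equality. For $\kappa>1$, take $\tau_1=\rho^2$ and unit vectors $a_k\perp D\mathbf 1_k$. Then $|a_1\cdot a_2|=\rho$, so $a_1a_1^\top+a_2a_2^\top$ has eigenvalues $1\pm\rho$, whose ratio is $\kappa$. The matrices $S_k=a_ka_k^\top/(1-\rho)$ satisfy (12).

• **Proof of (7):** The upper bound follows by padding a solution for $K=2$ with zeros.

For the lower bound, let $M$ be the $m\times m$ matrix with $M_{kj}=1$ for $j\le k$ and $M_{kj}=-1$ otherwise. Then $M=I+Z+\dots+Z^{m-1}$, where $Z$ is the cyclic shift with its wrap-around entry changed to $-1$. Since $Z^m=-I$, we have $M=2(I-Z)^{-1}$. So $M$ is normal, with singular values $\csc\frac{(2j-1)\pi}{2m}$.

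The matrix $P=(M^\top M)^{1/2}$ commutes with $Z$, so all its diagonal entries equal $\sigma_m$. Normality gives $MP^{-1}M^\top=P$. Each row $z$ of $M$ therefore satisfies $z^\top P^{-1}z=\sigma_m$, and hence $zz^\top\preceq\sigma_mP$.

Put $p=(\mathbf 1_1+\mathbf 1_K)/2$ and $q_k=\mathbf 1_k-p$. Each $q_k$ has the form $(0,\pm z/2)$ for a row $z$ of $M$. If $v=0$, then $Ap=-\sum A_kq_k$, and Cauchy–Schwarz gives $p^\top Ap\le\sum q_k^\top A_kq_k$. With $\delta=1-\tau_1$,

$$1-\frac{3\delta}4=\|Dp\|^2\le p^\top Ap\le\sum_kq_k^\top A_kq_k\le\frac{\sigma_m}4\operatorname{tr}\big((0\oplus P)A\big)\le\frac{\kappa\sigma_m^2\delta}4.$$

Thus $\delta\ge4/(3+\kappa\sigma_m^2)$.

• **Upper estimate in (8):** We use $\csc x\le\frac1x+\frac1{\pi-x}$ on $(0,\pi)$, and $\frac1{2j-1}\le\frac12\ln\frac j{j-1}$ for $j\ge2$. These give

$$1\le\sigma_m\le\frac4\pi\sum_{j=1}^m\frac1{2j-1}\le\frac{2\ln m+4}\pi.$$

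By (7),

$$(\kappa d^*)^{-1/2}\le\tfrac12\sqrt{\sigma_m^2+3}\le\tfrac12(\sigma_m+1)\le\frac{\ln m}\pi+\frac65.$$

• **Lower estimate in (8):** Let $H$ be the $m\times m$ matrix with entries $H_{kj}=1/(\pi(k-j+\frac12))$. It is a finite section of the Toeplitz operator with the unimodular symbol $ie^{-i\theta/2}$, $0<\theta<2\pi$, so $\|H\|\le1$. Let $b_k$ be its $k$th row. Let $x_k\in\mathbb R^m$ have its first $k$ entries equal to $m^{-1/2}$ and the others zero. Then $\|x_k\|\le1$, and

$$h_k:=b_k\cdot x_k=\frac1{\pi\sqrt m}\sum_{i=0}^{k-1}\frac1{i+1/2}\ge\frac{\ln(2k)}{\pi\sqrt m}>0.$$

Using $\ln m!\ge m\ln m-m$, we obtain

$$\|h\|\ge\frac1{\sqrt m}\sum_kh_k\ge\frac{\ln m+\ln2-1}\pi.\tag{13}$$

We now correct $H$ by a rank-one term, so that the matrices built from it have an exactly block diagonal sum. For $z$ in the closed unit ball of $\mathbb R^m$, there is a unique $\lambda=\lambda(z)$ for which

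$$u_k=\frac{h_k}{\lambda+z\cdot x_k}$$

defines a unit vector $u=u(z)$ with positive entries. Indeed, on the half-line where all denominators are positive, $\sum u_k^2$ decreases strictly from $\infty$ to 0. The implicit function theorem shows that $\lambda(z)$ is continuous. All denominators are at most $\lambda+1$, so

$$\lambda\ge\|h\|-1.\tag{14}$$

The continuous map $z\mapsto H^\top u(z)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $z$. At that point, put $H'=(I-uu^\top)H$, whose rows are $b_k'=b_k-u_kz$. Then

$$\|H'\|\le1,\qquad\sum_ku_kb_k'=0,\qquad b_k'\cdot x_k=\lambda u_k.\tag{15}$$

We claim that $(\kappa d^*)^{-1/2}\ge\lambda$. This is clear if $\lambda\le0$. Otherwise set $\delta=1/(1+\kappa\lambda^2)$ and $\tau=(1-\delta,\delta/m,\dots,\delta/m)$, so that $D\mathbf 1_{k+1}=(\sqrt{1-\delta},\sqrt\delta\,x_k)$. For $1\le k\le m$, define

$$a_k=(-u_k,\sqrt\kappa\,b_k'),\qquad S_{k+1}=a_ka_k^\top,$$

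and let $S_1=0\oplus\kappa(I-H'^\top H')$. By (15), $S_1\succeq0$ and

$$a_k\cdot D\mathbf 1_{k+1}=u_k\big(\lambda\sqrt{\kappa\delta}-\sqrt{1-\delta}\big)=0,\qquad\sum_{k=1}^KS_k=1\oplus\kappa I.$$

Also $S_1D\mathbf 1_1=0$. So (12) holds, and $d^*\le\delta\le1/(\kappa\lambda^2)$, as claimed.

Together with (13) and (14), this gives $(\kappa d^*)^{-1/2}\ge(\ln m)/\pi-6/5$. ∎
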